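\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eff}{\operatorname{eff}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}

\title{The Limits of Mean/Max Statistics at the Uniform Transition of the Generalized Pareto Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean/max statistic classifies the tail index $k$ of a Generalized Pareto sample from one sum and one maximum. We determine how much is gained by using better sums, or more of them, to decide between $k<1$ and $k>1$ when $|k-1|$ is of order $n^{-1/2}$. Asymptotic efficiency is measured against the full sample, at the least favorable scale. The mean/max rule has efficiency $3/4$. Among the means of a fixed, continuously differentiable and locally square integrable function, the best companion to the maximum is a power mean, with efficiency about $0.927$. With $d$ such means, the smallest possible loss of efficiency has exact order $e^{-2\pi\sqrt d}$, even if the $o(n)$ largest observations are also kept. The same order holds for arbitrary sums, which may depend on $n$, in finite abelian groups of at most $n^{d/2+o(1)}$ elements.
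\end{abstract}

\section{Introduction}

Excesses over a high threshold are commonly described by the Generalized Pareto Distribution (GPD). Its density changes in nature at two values of the tail index: $k=0$, the exponential distribution, and $k=1$, the uniform distribution. Since the usual estimators behave differently in the three resulting regions \cite{cs}, Rochet and Serra \cite{rs} proposed to select the region first, using the mean/max statistic $\tau_n=\overline X_n/X_{(n)}$. The reciprocal ratio had been used to test domains of attraction in \cite{npf}. The simulations in \cite{rs} show that this cheap rule competes with likelihood methods, particularly near $k=1$.

It is natural to ask how far one can go with a maximum and a few means. Such summaries are computed in one pass and can be merged across data sets \cite{gan}. At $k=0$, the scores of the model are polynomials of degree at most two, so two means contain them. At $k=1$, the shape score involves $\log(1-x/\theta)$, where $\theta$ is the unknown endpoint. With the full sample, one can replace $\theta$ by the maximum at no asymptotic cost \cite{falk,smith}. This is not possible if the functions to be averaged are chosen before the maximum is seen.

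We show that no fixed number of smooth means is efficient at $k=1$, and we find the exact order of the loss. With the maximum and $d$ means of fixed, continuously differentiable and locally square integrable functions, the smallest loss of efficiency at the worst scale lies between two constant multiples of
$$ e^{-2\pi\sqrt d}. $$
Power means attain this order, and for $d=1$ a power mean is exactly optimal. Smoothness and independence of $n$ can both be dropped if the sum takes values in a finite abelian group and is stored on $(d/2+o(1))\log_2 n$ bits. All these statements are asymptotic, for $|k-1|$ of order $n^{-1/2}$.

The closest earlier results belong to approximation theory. Root-exponential rates go back to Newman \cite{newman}. Approximating the score by powers amounts to rational approximation of a Markov function, for which Andersson \cite{andersson} obtained sharp orders in the case of power-type densities. Our construction follows that line of work and uses a lemma of Ganelius \cite{ganelius}. Recently, Song \cite{song} obtained rates $e^{-\Theta(\sqrt d)}$ for time-invariant linear predictors with $d$ states. These results concern invariant approximating spaces, which correspond here to scale-free summaries. The main new step is a version of Newman's inequality that uses only the trace of an averaged operator. It gives the sharp order for summaries with no invariance at all. The memory cost of approximate sufficiency was studied by Hayashi and Tan \cite{ht} for encoders that see the whole sample. Pettie and Wang \cite{pw} compared entropy and Fisher information across scales for cardinality sketches.

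Section \ref{sec:one} defines efficiency and finds the best single mean. Section \ref{sec:many} treats several means and sums with limited memory. A resulting classification recipe is given in Section \ref{sec:appli}. The auxiliary results, including the operator inequality, are proved in the Appendix.

\section{Classification near the uniform distribution with one mean}\label{sec:one}

Let $X_1,\dots,X_n$ be independent GPD variables with tail index $k>0$ and endpoint $\theta>0$, that is, with density
$$ \frac1{k\theta}\Big(1-\frac x\theta\Big)^{1/k-1},\qquad 0<x<\theta. $$
Their law is denoted by $\PP_{k,\theta}$. A rule is a sequence $\delta=(\delta_n)$ of statistics with values in $\{0,1\}$, where $1$ stands for the decision $k>1$. We fix $h>0$ throughout, put $k_n^\pm=1\pm h/\sqrt n$, and consider the risk
$$ R_n(\theta)=\tfrac12\,\PP_{k_n^-,\theta}(\delta_n=1)+\tfrac12\,\PP_{k_n^+,\theta}(\delta_n=0). $$
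Write $U_i=X_i/\theta$ and
$$ \ell(x)=-\log(1-x)=\sum_{j\ge1}\frac{x^j}{j},\qquad Z_n=\frac1{\sqrt n}\sum_{i=1}^n\big(\ell(U_i)-1\big). $$
Under $\PP_{1,\theta}$, the $U_i$ are uniform, $Z_n$ is asymptotically standard normal, and a Taylor expansion gives
\begin{equation}\label{lan}
\log\frac{d\PP_{k_n^\pm,\theta}}{d\PP_{1,\theta}}=\pm hZ_n-\frac{h^2}2+o_P(1).
\end{equation}
The best limiting risk when $\theta$ is known is therefore $\Phi(-h)$, where $\Phi$ is the standard normal distribution function. The \emph{efficiency} $\eff(\delta)$ is the supremum of the numbers $\kappa\in(0,1]$ such that
$$ \limsup_{n\to\infty}\ \sup_{\theta\in\Theta}R_n(\theta)\le\Phi(-h\sqrt\kappa)\quad\text{for every compact }\Theta\subset(0,\infty), $$
and is zero if there is no such number. The full sample allows efficiency one. Indeed, under $\PP_{1,\theta}$ the sum $\sum_{i<n}[\ell(X_{(i)}/X_{(n)})-\ell(U_{(i)})]$ is nonnegative with mean $\E\,\ell(U_{(n)})-1=O(\log n)$, so $Z_n$ can be computed up to $o_P(1)$ without knowing $\theta$.

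We call $\delta$ a \emph{$d$-mean rule} if $\delta_n$ is a measurable function of
$$ \frac1n\sum_{i=1}^n\phi_1(X_i),\ \dots,\ \frac1n\sum_{i=1}^n\phi_d(X_i)\quad\text{and the $r_n$ largest observations.} $$
Here $1\le r_n=o(n)$, and the $\phi_l$ are fixed real functions, continuously differentiable on $(0,\infty)$ and square integrable near zero. The rule need not be scale-free.

Norms and inner products of functions are those of $L^2(0,1)$. Let $V_\theta$ be the span of $1,\phi_1(\theta\,\cdot),\dots,\phi_d(\theta\,\cdot)$, and let $L(\theta)$ be the squared distance from $\ell$ to $V_\theta$. Lemma \ref{means} in the Appendix shows that
\begin{equation}\label{effL}
\eff(\delta)\le1-\sup_{\theta>0}L(\theta).
\end{equation}

The simplest $d$-mean rules use powers. For $g(x)=\sum_{l=1}^dw_lx^{p_l}$ with $w_l,p_l>0$, the \emph{power rule} $\delta^g$ decides $k>1$ when
$$ \tau_n(g):=\frac1n\sum_{i=1}^ng\Big(\frac{X_i}{X_{(n)}}\Big)>\int_0^1g. $$
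It is scale-free and requires only the maximum and the means of the $X_i^{p_l}$. Under $\PP_{1,\theta}$ we have $\tau_n(g)=n^{-1}\sum_i g(U_i)+O_P(1/n)$. Since $g$ and $\ell$ are increasing, their correlation is positive, and Le Cam's third lemma yields
\begin{equation}\label{effg}
\eff(\delta^g)=\operatorname{corr}^2\big(g(U_1),\ell(U_1)\big)\ge1-\|\ell-g\|^2 .
\end{equation}
Moving the threshold by $O(1/n)$ does not change this value. To describe the case $d=1$, set
$$ \rho(p)=\sqrt{2p+1}\,\sum_{j\ge1}\frac1{(j+1)(j+1+p)},\qquad p\ge-\tfrac12 . $$
This function increases on $[-1/2,1]$, term by term, and vanishes at infinity. It thus attains its maximum $\rho_*$ at a positive $p$.

\begin{theorem}\label{one}
For $p>0$, the power rule with $g(x)=x^p$ has efficiency $\rho(p)^2$. Every $1$-mean rule has efficiency at most $\rho_*^2$.
\end{theorem}

\noindent\textit{Proof.} Let $\mathcal Af(x)=f(x)-x^{-1}\int_0^xf$. This operator commutes with dilations, is bounded on $L^2(0,1)$ by Hardy's inequality, and maps $x^p$ to $px^p/(p+1)$. The classical identity
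$$ \langle\mathcal Af,\mathcal Ag\rangle=\int_0^1fg-\int_0^1f\int_0^1g $$
for real $f,g$ is checked on monomials and extends by density. As $\mathcal A\ell=\sum_{j\ge1}x^j/(j+1)$, the first claim follows from \eqref{effg}.

Now consider any $1$-mean rule, and put $\psi=\mathcal A\phi_1$ and $F(\theta)=\int_0^\theta\psi^2$. If $F(1)=0$, then $\phi_1$ is constant on $(0,1)$, so $L(1)=1$ and we are done. Otherwise, define for $t=\log\theta\ge0$
$$ b(t)=\frac{\theta^{1/2}|\psi(\theta)|}{\sqrt{F(\theta)}},\qquad c_j(t)=\frac{\int_0^\theta x^j|\psi(x)|\,dx}{\theta^{j+1/2}\sqrt{F(\theta)}},\qquad c=\sum_{j\ge1}\frac{c_j}{j+1}. $$
The identity above gives $1-L(e^t)\le c(t)^2$, and the Cauchy--Schwarz inequality gives $c_j^2\le1/(2j+1)$. Differentiating, we find
$$ c_j'=b-\Delta_jc_j,\qquad\text{where }\Delta_j=j+\tfrac12+\tfrac12b^2 . $$
Hence $b^2/\Delta_j-bc_j=c_jc_j'+(c_j')^2/\Delta_j\ge c_jc_j'$. Moreover,
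$$ \sum_{j\ge1}\frac{b^2}{(j+1)\Delta_j}=b\,\rho\Big(\frac{b^2-1}2\Big)\le b\rho_* . $$
Integrating and summing over $j$, we obtain for all $t_0>0$
$$ \int_0^{t_0}b\,(c-\rho_*)\le\frac12\sum_{j\ge1}\frac1{(j+1)(2j+1)}<\infty . $$
Suppose that $\inf c>\rho_*$. Then $\int_0^\infty b<\infty$. From $(j+1/2)c_j\le b-c_j'$ we deduce $\int_0^\infty c_j\le(1+\int_0^\infty b)/(j+1/2)$. Thus $\int_0^\infty c<\infty$, a contradiction. So $\inf c\le\rho_*$, and \eqref{effL} concludes the proof. \qed

\medskip
The rule of \cite{rs} at this transition corresponds to $p=1$ and has efficiency $3/4$. The choice $p=4$ gives $(77/80)^2\approx0.9264$. This is nearly the best possible: numerically, $\rho_*^2\approx0.9272$, attained at $p\approx4.35$.

\section{Classification with several means}\label{sec:many}

Adding ordinary moments helps rather slowly. The Legendre expansion $\ell(x)=1+\sum_{j\ge1}\frac{2j+1}{j(j+1)}P_j(2x-1)$ shows that the first $d$ moments leave a loss $L(\theta)=(d+1)^{-2}$. The optimal loss is much smaller, but it is never zero. Put
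$$ \gamma_d=10^{-4}e^{-2\pi\sqrt{d+1}}, $$
and note that $\gamma_d\ge10^{-4}e^{-\pi}e^{-2\pi\sqrt d}$ for $d\ge1$.

\begin{theorem}\label{many}
There is an absolute constant $C$ such that, for every $d\ge1$:
\begin{itemize}
\item every $d$-mean rule has efficiency at most $1-\gamma_d$;
\item some power rule with $d$ powers has efficiency at least $1-Ce^{-2\pi\sqrt d}$.
\end{itemize}
\end{theorem}

\noindent\textit{Proof.} The second claim follows from \eqref{effg} and Lemma \ref{approx}. For the first, we average over scales, as in the Hunt--Stein argument. Work in the complex space $L^2(0,1)$ and define
$$ T_sf(x)=\sqrt s\,f(sx),\qquad0<s\le1. $$
Let $Q_\theta$ be the orthogonal projection onto $V_\theta^\perp$. Then $\tr(I-Q_\theta)\le d+1$. Since $T_s$ is a contraction that maps $V_\theta$ onto $V_{s\theta}$,
$$ \langle Q_{s\theta}T_sf,T_sf\rangle\le\langle Q_\theta f,f\rangle . $$
Let $Q$ be a weak operator limit point of $(\log A)^{-1}\int_1^AQ_\theta\,d\theta/\theta$ as $A\to\infty$. Replacing $Q_\theta$ by $Q_{s\theta}$ changes this average by $O(1/\log A)$ in norm, and the trace is weakly lower semicontinuous on positive operators. Therefore
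\begin{equation}\label{hyp}
0\le Q\le I,\qquad\tr(I-Q)\le d+1,\qquad T_s^*QT_s\le Q\quad(0<s\le1).
\end{equation}
By Lemma \ref{operator}, these properties imply $\langle Q\ell,\ell\rangle>\gamma_d$. As $\sup_\theta L(\theta)\ge\langle Q\ell,\ell\rangle$, the claim follows from \eqref{effL}. \qed

\medskip
Consequently, as $\varepsilon\to0$, the least number of means that achieves efficiency $1-\varepsilon$ is
$$ \frac{\log^2(1/\varepsilon)}{4\pi^2}+O\big(\log(1/\varepsilon)\big). $$

Some regularity is needed to count means in this way. If the values of a step function are linearly independent over the rationals, its sum encodes a whole histogram. We now show that such encodings do not improve the order of the loss once memory is counted. We call $\delta$ a \emph{sketch rule of size $d$} if $\delta_n$ is a measurable function of $\sum_i\phi_n(X_i)$ and the $r_n=o(n)$ largest observations, where $\phi_n$ is any measurable map from $(0,\infty)$ to a finite abelian group $G_n$ with
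$$ |G_n|\le n^{d/2+o(1)} . $$

\begin{theorem}\label{sketch}
For every integer $d\ge1$, every sketch rule of size $d$ has efficiency at most $1-\gamma_d$, and some sketch rule of size $d$ with $r_n=1$ has efficiency at least $1-Ce^{-2\pi\sqrt d}$.
\end{theorem}

\noindent\textit{Proof.} We again construct an operator satisfying \eqref{hyp}. For independent uniform variables $U_i$, let
$$ S_m=\sum_{i=1}^m\phi_n(\theta U_i),\qquad W_{\theta,m}(f)=\E\var\Big(\sum_{i=1}^mf(U_i)\,\Big|\,S_m\Big)\le m\|f\|^2 . $$
Put $M=\lfloor n/\log n\rfloor$ and $\Lambda_n=\sum_{m=2}^M(m-1)^{-1}\sim\log n$. Define $0\le Q_{n,A}\le I$ by
$$ \langle Q_{n,A}f,f\rangle=\frac1{\Lambda_n\log A}\int_1^A\sum_{m=2}^M\frac{W_{\theta,m}(f)}{m(m-1)}\,\frac{d\theta}\theta . $$
This is a weighted average of the forms $W_{\theta,m}/m$. Let $Q$ be obtained by taking weak limit points, first as $n\to\infty$ and then as $A\to\infty$.

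\smallskip
\noindent\emph{Dilations.} Conditioning further on the indices and values of the $U_i>s$ can only reduce the expected conditional variance. Hence
$$ W_{\theta,m}(f)\ge\sum_{j=2}^m\binom mj s^{j-1}(1-s)^{m-j}\,W_{s\theta,j}(T_sf). $$
Dividing by $m(m-1)$ and summing the resulting negative binomial probabilities gives
$$ \sum_{m=2}^M\frac{W_{\theta,m}(f)}{m(m-1)}\ge\sum_{j=2}^M\frac{W_{s\theta,j}(T_sf)}{j(j-1)}\;\PP\big(\operatorname{Bin}(M-1,s)\ge j-1\big). $$
The probability tends to one uniformly for $j\le sM/2$, and the other indices carry weight $O(1)=o(\Lambda_n)$. Averaging over $\theta$ as before, we get $T_s^*QT_s\le Q$.

\smallskip
\noindent\emph{Trace.} Split $(0,1)$ into $J$ equal intervals $I_a$, and let $f_a=\sqrt J\,\mathbf 1_{I_a}$. Let $N_a$ count the $i\le m$ with $U_i\in I_a$. By exchangeability,
$$ t_a:=J\,\PP(U_1\in I_a\mid S_m)-1=\E(JN_a/m-1\mid S_m). $$
Put $\chi_m=J^{-1}\sum_a\E t_a^2$. Jensen's inequality gives $\chi_m\le J/m$ and $\E|t_a|^3\le C_Jm^{-3/2}$, where $C_J$ depends only on $J$. The variance decomposition gives
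$$ \sum_{a=1}^J\Big(1-\frac{W_{\theta,m}(f_a)}m\Big)=1+m\chi_m . $$
The mutual information between $S_m$ and the interval containing $U_1$ equals $J^{-1}\sum_a\E[(1+t_a)\log(1+t_a)]$. With $H$ denoting entropy, it is at most $H(S_m)-H(S_m\mid U_1)$, which equals $H(S_m)-H(S_{m-1})$ because $G_n$ is a group. Since $(1+t)\log(1+t)\ge t+t^2/2-|t|^3/6$ for $t\ge-1$,
$$ \chi_m\le2\big(H(S_m)-H(S_{m-1})\big)+C_Jm^{-3/2}. $$
The entropies telescope, so that, for fixed $J$ and uniformly in $\theta$,
$$ \sum_{m=2}^M\frac{m\chi_m}{m-1}\le2\log|G_n|+O(1)\le(d+o(1))\Lambda_n . $$
Thus $\sum_a\langle(I-Q)f_a,f_a\rangle\le d+1$. Letting $J\to\infty$ along powers of two completes the proof of \eqref{hyp}.

\smallskip
\noindent\emph{Risk.} By Lemma \ref{operator}, and since $T_s\ell\to\ell$ as $s\to1$, there is $s<1$ with $\langle QT_s\ell,T_s\ell\rangle>\gamma_d$. So for some $A$, along a subsequence, there are $\theta_n\in[1,A]$ and $m_n\le M$ with
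$$ W_{\theta_n,m_n}(T_s\ell)/m_n\longrightarrow v\ge\gamma_d . $$
Consider a uniform sample with endpoint $\theta_n/s$. Arrange the observations below $\theta_n$, in the order of their indices, into $B_n$ full blocks of length $m_n$ and a remainder. Then $B_nm_n/n\to s$ in probability. Let $\mathcal F_n$ be generated by the set of these indices, the observations outside the full blocks, and the sum of $\phi_n$ over each block. With probability tending to one, these data determine $\delta_n$.

We have $Z_n-\E(Z_n\mid\mathcal F_n)=n^{-1/2}\sum_{b\le B_n}\eta_b$, with one term per block. Given $\mathcal F_n$, the $\eta_b$ are independent and centered. Given only the set of indices, the blocks are independent and identically distributed, with
$$ \E\eta_b^2=W_{\theta_n,m_n}(T_s\ell)/s,\qquad\E\eta_b^4=O(m_n^2). $$
Since $m_n/n\to0$, the Chebyshev and Markov inequalities give, in probability,
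$$ n^{-1}\sum_b\E(\eta_b^2\mid\mathcal F_n)\to v,\qquad n^{-2}\sum_b\E(\eta_b^4\mid\mathcal F_n)\to0. $$
By Lyapunov's theorem, Lemma \ref{risk} applies along the subsequence. It gives $\liminf R_n(\theta_n/s)\ge\Phi(-h\sqrt{1-v})$. The endpoints stay in a compact set, so $\eff(\delta)\le1-\gamma_d$.

\smallskip
\noindent\emph{Construction.} Take $g=\sum_lw_lx^{p_l}$ from Lemma \ref{approx}. Store the $d$ sums $\sum_i\lfloor X_i^{p_l}\log n\rfloor$ modulo $q_n=\lceil\sqrt n\log^2n\rceil$. The group has $q_n^d=n^{d/2+o(1)}$ elements. The functions $a_{n,l}(\theta)=\theta^{-1}\int_0^\theta\lfloor x^{p_l}\log n\rfloor dx$ have Lipschitz constants $O(\log n)$ on compact subsets of $(0,\infty)$. Hence, under $\PP_{1,\theta}$ and uniformly on such sets,
$$ Y_l:=\sum_{i=1}^n\lfloor X_i^{p_l}\log n\rfloor-n\,a_{n,l}(X_{(n)})=\theta^{p_l}\log n\sum_{i=1}^n\Big(U_i^{p_l}-\frac1{p_l+1}\Big)+O_P(\sqrt n). $$
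With probability tending to one, $|Y_l|<q_n/2$, and then $Y_l$ is determined by the stored residue and $X_{(n)}$. Deciding by the sign of $\sum_lw_lY_l/X_{(n)}^{p_l}$ agrees with $\delta^g$ with probability tending to one. By contiguity, this remains true at $k_n^\pm$, so the two rules have the same efficiency. \qed

\section{Application}\label{sec:appli}

Theorem \ref{one} suggests a three-way classification that uses the maximum and three sums.

\medskip
\textbf{Step 1.} Select $k<0$ if $n^{-1}\sum_iX_i^2>2\overline X_n^2$.

\medskip
\textbf{Step 2.} Otherwise, select $k>1$ if $n^{-1}\sum_i(X_i/X_{(n)})^4>(n+4)/(5n)$, and $0\le k\le1$ if not.

\medskip
The first step is the known criterion based on the coefficient of variation \cite{cdl}. It reads off the sign of the shape score at the fitted exponential distribution. It has no asymptotic effect at $k_n^\pm$, where the ratio of the second moment to the squared mean tends to $4/3$. The threshold in the second step is the exact mean of the statistic under uniformity.

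At the uniform transition, this procedure has efficiency $(77/80)^2$. It therefore matches the limiting risk of the mean/max rule with about $19\%$ fewer observations. We make no claim about small samples.

\appendix
\section{Auxiliary results}

\subsection{Risk of a rule based on a summary}

The first lemma is a standard consequence of Le Cam's theory.

\begin{lemma}\label{risk}
Work under $\PP_{1,\theta_n}$, and let $\mathcal F_n$ be $\sigma$-fields such that $\delta_n$ agrees with an $\mathcal F_n$-measurable variable with probability tending to one. Suppose that $Z_n=Z_n'+Z_n''$, where $Z_n'$ is $\mathcal F_n$-measurable and $\E(e^{itZ_n''}\mid\mathcal F_n)\to e^{-vt^2/2}$ in probability for every real $t$. Then $v\le1$ and $\liminf R_n(\theta_n)\ge\Phi(-h\sqrt{1-v})$.
\end{lemma}

\noindent\textit{Proof.} The sequence $(\delta_n,Z_n',Z_n'')$ is tight. In any subsequential limit $(\delta_\infty,Z',Z'')$, the variable $Z''$ is $\mathcal N(0,v)$ and independent of $(\delta_\infty,Z')$. Since $Z'+Z''$ is standard normal, $Z'$ is $\mathcal N(0,1-v)$. The likelihood ratios in \eqref{lan} are uniformly integrable, because they and their limits have mean one. Integrating out $Z''$, the limiting risk along the subsequence is
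$$ \tfrac12e^{-h^2(1-v)/2}\,\E\big[\delta_\infty e^{-hZ'}+(1-\delta_\infty)e^{hZ'}\big]. $$
This is at least $\frac12e^{-h^2(1-v)/2}\,\E e^{-h|Z'|}=\Phi(-h\sqrt{1-v})$. \qed

\medskip
We next use Prokhorov's theorem \cite[Theorem 2.2]{bc}. It concerns independent, identically distributed, centered and square integrable vectors with invertible covariance. If the law of some partial sum has an absolutely continuous component, then the central limit theorem holds in total variation.

\begin{lemma}\label{means}
Every $d$-mean rule satisfies $\liminf R_n(\theta)\ge\Phi(-h\sqrt{1-L(\theta)})$ for each $\theta>0$.
\end{lemma}

\noindent\textit{Proof.} By rescaling, assume $\theta=1$. Fix $s<1$. Let $\eta$ be the residual of the projection of $\ell$ onto $V_1$ in $L^2(0,s)$, extended by zero. Put $Z_n''=n^{-1/2}\sum_i\eta(U_i)$. Let $\mathcal F_n$ be generated by the indices and values of the $U_i>s$, and by the sums of the $\phi_l$ over the other observations. Then $Z_n-Z_n''$ is $\mathcal F_n$-measurable. Since $r_n=o(n)$, these data determine $\delta_n$ with probability tending to one.

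Let $1,\xi_1,\dots,\xi_q$ be an orthogonal basis of the restriction of $V_1$ to $(0,s)$, and let $\xi=(\xi_1,\dots,\xi_q)$. The vectors $\xi'(x)$ span $\mathbb R^q$, since no nontrivial combination of the $\xi_l$ is constant. If $q\ge1$, the map $(x_1,\dots,x_q)\mapsto\sum_i\xi(x_i)$ is therefore a local diffeomorphism at some point.

Take independent variables $Y_i$ uniform on $(0,s)$ and $N_i$ standard normal. The vectors $(\xi(Y_i),\eta(Y_i)+N_i)$ are centered, with invertible diagonal covariance, and the sum of $\max(q,1)$ of them has an absolutely continuous component. By Prokhorov's theorem, their normalized sum converges in total variation to a Gaussian vector with independent coordinates. Dividing out the characteristic function of the added noise, we obtain
$$ \E\Big[\exp\Big(\frac{it}{\sqrt m}\sum_{i=1}^m\eta(Y_i)\Big)\,\Big|\,\sum_{i=1}^m\xi(Y_i)\Big]\longrightarrow\exp\Big(-\frac{t^2\|\eta\|^2}{2s}\Big) $$
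in $L^1$, locally uniformly in $t$. The proportion of the $U_i$ below $s$ tends to $s$, so Lemma \ref{risk} applies with $v=\|\eta\|^2$. Finally, $\|\eta\|^2\to L(1)$ as $s\to1$, because the Gram matrix on $(0,s)$ of a fixed basis of $V_1$ converges to an invertible matrix. \qed

\subsection{Operators that decrease under dilations}

The next proof extends Newman's logarithmic integral bound for Blaschke products \cite{newman}. The trace plays the role of the number of zeros.

\begin{lemma}\label{operator}
If $Q$ satisfies \eqref{hyp}, then $\langle Q\ell,\ell\rangle>\gamma_d$.
\end{lemma}

\noindent\textit{Proof.} Write $D=d+1$ and $K=I-Q$. For $p,q$ in the half-plane $\Re p>-1/2$, set
$$ \Gamma(p,q)=(p+\bar q+1)\langle Qx^p,x^q\rangle . $$
For a finite sum $f=\sum_ic_ix^{p_i}$, the function $s\mapsto\langle QT_sf,T_sf\rangle$ on $(0,1]$ is maximal at $s=1$. Its derivative there is $\sum_{i,j}c_i\bar c_j\Gamma(p_i,p_j)$, so $\Gamma$ is a positive semidefinite kernel. It is analytic in $p$ and $\bar q$. Hence $\Gamma(p,q)=\langle u(p),u(q)\rangle$ for an analytic function $u$ with values in a separable Hilbert space. As $Q\le I$, we have $\|u(p)\|\le1$. The function
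$$ \Omega(p)=-\log\|u(p)\|^2 $$
is thus nonnegative and superharmonic, unless it is identically infinite, which the next step excludes.

\smallskip
\noindent\emph{A logarithmic integral.} We claim that
\begin{equation}\label{newman}
\int_0^\infty\Omega\big(\lambda-\tfrac12\big)\,\frac{d\lambda}\lambda\le\pi^2D .
\end{equation}
Map the half-plane onto the unit disc by $z=p/(p+1)$. Let $e_j(x)$, $j\ge0$, be the Laguerre polynomials evaluated at $-\log x$. They form an orthonormal basis of $L^2(0,1)$, and their generating function is $E_z:=\sum_jz^je_j=(p+1)x^p$. Therefore
$$ 1-\|u(p)\|^2=(1-|z|^2)\langle KE_z,E_z\rangle . $$
The mean of the right side over the circle $|z|=r$ is $(1-r^2)\sum_jr^{2j}\langle Ke_j,e_j\rangle\le D(1-r^2)$. The right side also tends to zero uniformly as $|z|\to1$, because $K$ is compact and the unit vectors $(1-|z|^2)^{1/2}E_z$ tend weakly to zero. Hence $\Omega$ vanishes at the boundary, and its mean over $|z|=r$ is at most $(1+o(1))D(1-r^2)$.

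By the Riesz decomposition theorem, $\Omega$ is a Green potential:
$$ \Omega=\int\log\Big|\frac{1-\bar\zeta z}{z-\zeta}\Big|\,d\nu(\zeta) $$
for a positive measure $\nu$ on the disc. Its mean over $|z|=r$ is at least $\nu(|\zeta|\le r)\log(1/r)$. Letting $r\to1$ shows that $\nu$ has mass at most $2D$. In the variable $\lambda=p+1/2$, the Green kernel is $\log|(\lambda+\bar a)/(\lambda-a)|$ with $\Re a>0$. For $\lambda>0$, it can only increase when $a$ is replaced by $|a|$. The claim now follows from
$$ \int_0^\infty\log\Big|\frac{t+1}{t-1}\Big|\,\frac{dt}t=\frac{\pi^2}2 . $$

\smallskip
\noindent\emph{Duality.} Let $N=\lceil2\pi\sqrt D\,\rceil\ge7$ and
$$ f(p)=\Big(\frac p{p+N}\Big)^N(p+N)^{-1/2-1/N},\qquad\Psi(p)=\frac{f(p)\,\Gamma(p,\bar p)}p . $$
For $a>-1/2$ we have $|f(a+iy)|^2\le\max(1,|y|)^{-1-2/N}$, so $\frac1{2\pi}\int|f(a+iy)|^2dy\le N$. By the Paley--Wiener theorem, $f(p)u(p)=\int_0^1x^pF(x)\,dx$ for a vector-valued function $F$ with $\int_0^1\|F\|^2\le N$. On the other hand,
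$$ \int_0^1\Big\|\sum_{j\le J}\frac{u(j)x^j}j\Big\|^2dx=\sum_{i,j\le J}\frac{\langle Qx^i,x^j\rangle}{ij}\xrightarrow[J\to\infty]{}\langle Q\ell,\ell\rangle . $$
Pairing these finite sums with $F$ and using the Cauchy--Schwarz inequality gives
\begin{equation}\label{dual}
\sum_{j\ge1}\Psi(j)\le\sqrt{N\langle Q\ell,\ell\rangle}.
\end{equation}

\smallskip
\noindent\emph{From the sum to an integral.} The function $\Psi$ is analytic on $\Re p>-1/2$, vanishes at zero, and is $O(|p|^{-3/2})$. The Abel--Plana formula therefore reads
$$ \sum_{j\ge1}\Psi(j)=\int_0^\infty\Psi(p)\,dp+i\int_0^\infty\frac{\Psi(iy)-\Psi(-iy)}{e^{2\pi y}-1}\,dy . $$
Since $|\Psi(\pm iy)|\le y^{N-1}N^{-N}$, the last term has modulus at most
$$ \frac{2(N-1)!}{(2\pi N)^N}\sum_{j\ge1}j^{-N}\le(2\pi)^{-N}. $$
In the first integral, the integrand is nonnegative. We keep the range $p+1/2=Ne^y$ with $0\le y\le N$. There, $dp/p\ge dy$, $p\ge Ne^y/2$ and $p+N\le2Ne^y$, whence
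$$ f(p)\ge\frac{\exp(-y/2-2Ne^{-y})}{2e\sqrt{2N}} . $$
Jensen's inequality on $[0,N]$, together with \eqref{newman} and $\pi^2D/N\le N/4$, yields
$$ \int_0^\infty\Psi(p)\,dp\ge\frac N{2e\sqrt{2N}}\exp\Big(-\frac{\pi^2D}N-\frac N4-2\Big)\ge\frac{\sqrt N}{57}\,e^{-N/2}. $$
As $N\ge7$, it follows that $\sum_j\Psi(j)\ge\sqrt N\,e^{-N/2}/60$. By \eqref{dual}, $\langle Q\ell,\ell\rangle\ge e^{-N}/3600$. This exceeds $\gamma_d$ because $N\le2\pi\sqrt D+1$ and $3600e<10^4$. \qed

\subsection{Approximation of the score by powers}

We use Ganelius's lemma \cite{ganelius}, in the form stated in \cite[Theorems 2.6 and 4.2]{tos}, with exponent $1/4$. There is a constant $C_0\ge1$ such that, for every $m\ge0$, some positive numbers $t_1,\dots,t_m$ satisfy
\begin{equation}\label{gan}
\max_{0\le t\le1}\ t^{1/4}\prod_{l=1}^m\Big|\frac{t-t_l}{t+t_l}\Big|\le C_0\,e^{-\pi\sqrt m/2}.
\end{equation}
The approximant below is the classical multipoint Pad\'e approximant of a Markov function; compare \cite{andersson}.

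\begin{lemma}\label{approx}
For every $d\ge1$, there is $g(x)=\sum_{l=1}^dw_lx^{p_l}$ with $w_l>0$ and $p_l>1$ such that $\|\ell-g\|^2\le Ce^{-2\pi\sqrt d}$, where $C$ is an absolute constant.
\end{lemma}

\noindent\textit{Proof.} Put $\hat f(\zeta)=\int_0^1f(x)x^{\zeta-1/2}dx$, so that $\|f\|^2=\frac1{2\pi}\int|\hat f(iy)|^2dy$. Then
$$ \hat\ell(\zeta)=\int\frac{d\mu(\lambda)}{\zeta+\lambda}, $$
where $\mu$ has mass $1/j$ at $j+1/2$ for each $j\ge1$. For positive numbers $a_1,\dots,a_d$ to be chosen, set
$$ \omega(\lambda)=\prod_l(\lambda+a_l),\qquad P(\lambda)=\prod_l(\lambda-a_l),\qquad B=\frac P\omega,\qquad d\tilde\mu=\frac{d\mu}{\omega^2}. $$
The measure $\tilde\mu$ has finite moments up to order $2d-1$. Let $q$ be the monic polynomial of degree $d$ that is orthogonal, with respect to $\tilde\mu$, to all polynomials of lower degree. By the usual sign-change argument, it has $d$ simple zeros $b_l>3/2$. Let $J(\zeta)=\int q(\lambda)(\zeta+\lambda)^{-1}d\tilde\mu$. Orthogonality gives, for every polynomial $u$ of degree at most $d$,
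\begin{equation}\label{orth}
u(-\zeta)J(\zeta)=\int\frac{u(\lambda)q(\lambda)}{\zeta+\lambda}\,d\tilde\mu(\lambda).
\end{equation}
Define $E(\zeta)=\omega(-\zeta)^2J(\zeta)/q(-\zeta)$. Then
$$ q(-\zeta)\big(\hat\ell(\zeta)-E(\zeta)\big)=\int\frac{q(-\zeta)\omega(\lambda)^2-\omega(-\zeta)^2q(\lambda)}{\zeta+\lambda}\,d\tilde\mu(\lambda) $$
is a polynomial in $\zeta$. By \eqref{orth} with $u=q$, we have $E(\zeta)\to0$ as $\zeta\to+\infty$. It follows that $\hat\ell-E=\sum_lw_l/(\zeta+b_l)$, with
$$ w_l=\omega(b_l)^2\int u_l\,d\tilde\mu,\qquad u_l(\lambda)=\frac{q(\lambda)}{q'(b_l)(\lambda-b_l)} . $$
As $u_l^2-u_l$ is $q$ times a polynomial of degree less than $d$, we have $\int u_l\,d\tilde\mu=\int u_l^2\,d\tilde\mu>0$. Thus $E=\hat\ell-\hat g$, where $g=\sum_lw_lx^{b_l-1/2}$ has the required form.

Now let $\zeta=iy$. The numbers $1/(\zeta+\lambda)$ with $\lambda>0$ lie in one quadrant. Hence, for any positive measure $\alpha$ for which the integrals converge,
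$$ \int\frac{d\alpha}{|\zeta+\lambda|}\le\sqrt2\,\Big|\int\frac{d\alpha}{\zeta+\lambda}\Big| . $$
Also, $|\omega(-\zeta)|=|P(-\zeta)|$. Apply \eqref{orth} with $u=P$ and $u=q$, and use the Cauchy--Schwarz inequality in the numerator below. This gives
$$ |E(\zeta)|=\frac{|P(-\zeta)J(\zeta)|^2}{|q(-\zeta)J(\zeta)|}\le\sqrt2\int\frac{B^2\,d\mu}{|\zeta+\lambda|}\le2\,\Big|\int\frac{B^2\,d\mu}{\zeta+\lambda}\Big| . $$
By Plancherel's theorem and Hilbert's inequality,
\begin{equation}\label{hilbert}
\|\ell-g\|^2\le4\,\Big\|\sum_{j\ge1}\frac{B(j+1/2)^2}j\,x^j\Big\|^2\le4\pi\sum_{j\ge1}\frac{B(j+1/2)^4}{j^2}.
\end{equation}

It remains to choose the $a_l$. Let $N=\lfloor\sqrt d\rfloor$ and $\varepsilon=e^{-2\pi\sqrt d}$. Take the $N$ points $j+1/2$ with $j\le N$, and the $d-N$ points $N/t_l$ given by \eqref{gan} with $m=d-N$. The first $N$ terms of the last sum in \eqref{hilbert} vanish. For $j>N$, use \eqref{gan} at $t=N/(j+1/2)$. Since $\sqrt{d-N}\ge\sqrt d-1$, we get $B(j+1/2)^4\le\min(1,C_1\varepsilon j/N)$ for an absolute constant $C_1$. The sum is therefore at most
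$$ \frac{C_1\varepsilon}N\sum_{N<j\le N/\varepsilon}\frac1j+\sum_{j>N/\varepsilon}\frac1{j^2}\le\frac\varepsilon N\big(2\pi C_1\sqrt d+2\big)\le(4\pi C_1+2)\,\varepsilon, $$
which proves the lemma. \qed

\begin{thebibliography}{99}
\bibitem{andersson} J.-E. Andersson. Best rational approximation to Markov functions. \emph{J. Approx. Theory}, 76:219--232, 1994.
\bibitem{bc} V. Bally and L. Caramellino. Asymptotic development for the CLT in total variation distance. arXiv:1407.0896.
\bibitem{cdl} J. del Castillo, J. Daoudi and R. Lockhart. Methods to distinguish between polynomial and exponential tails. \emph{Scand. J. Statist.}, 41:382--393, 2014.
\bibitem{cs} J. del Castillo and I. Serra. Likelihood inference for generalized Pareto distribution. \emph{Comput. Statist. Data Anal.}, 83:116--128, 2015.
\bibitem{falk} M. Falk. Some best parameter estimates for distributions with finite endpoint. \emph{Statistics}, 27:115--125, 1995.
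\bibitem{gan} E. Gan, J. Ding, K. S. Tai, V. Sharan and P. Bailis. Moment-based quantile sketches for efficient high cardinality aggregation queries. \emph{Proc. VLDB Endow.}, 11, 2018.
\bibitem{ganelius} T. Ganelius. Rational approximation in the complex plane and on the line. \emph{Ann. Acad. Sci. Fenn. Ser. A I Math.}, 2:129--145, 1976.
\bibitem{ht} M. Hayashi and V. Y. F. Tan. Minimum rates of approximate sufficient statistics. arXiv:1612.02542.
\bibitem{npf} C. Neves, J. Picek and M. I. Fraga Alves. The contribution of the maximum to the sum of excesses for testing max-domains of attraction. \emph{J. Statist. Plann. Inference}, 136:1281--1301, 2006.
\bibitem{newman} D. J. Newman. Rational approximation to $|x|$. \emph{Michigan Math. J.}, 11:11--14, 1964.
\bibitem{pw} S. Pettie and D. Wang. Information theoretic limits of cardinality estimation: Fisher meets Shannon. arXiv:2007.08051.
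\bibitem{rs} P. Rochet and I. Serra. The mean/max statistic in extreme value analysis. arXiv:1606.08974.
\bibitem{smith} R. L. Smith. Maximum likelihood estimation in a class of nonregular cases. \emph{Biometrika}, 72:67--90, 1985.
\bibitem{song} Y. Song. The cost of long memory: state, context, and stability complexity in sequence models. arXiv:2610.08816.
\bibitem{tos} K. Tanaka, T. Okayama and M. Sugihara. An optimal approximation formula for functions with singularities. arXiv:1610.06844.
\end{thebibliography}

\end{document}
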